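\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pib}{\overline{\pi}}

\title{A short proof of the error bound for degree-based classification in the Stochastic Block Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The Largest Gaps algorithm of \citet{CDR} classifies the nodes of a Stochastic Block Model by cutting the sorted list of their degrees. The main theorem of that paper bounds the probability that any node is misclassified. We derive it from two inequalities: a mistake forces the range of the centered degrees to be at least half the separation of the classes, and one exponential moment controls this range. The proof is self-contained and gives the stated constants, through a slightly smaller bound. The same range also yields short proofs of consistency for estimation and model selection.
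\end{abstract}

\section{Introduction}

In the Stochastic Block Model (SBM) of \citet{HLL}, each node of a network carries a hidden label, and the probability of an edge is determined by the labels of its ends. The basic statistical task is to recover the labels from the graph. Extending a two-class procedure of \citet{SN}, \citet{CDR} showed that the degrees suffice whenever the classes have distinct mean degrees. Their Largest Gaps (LG) algorithm sorts the degrees and cuts the list where it jumps most. Their main result, Theorem~2.2, is a non-asymptotic bound on the probability that the output differs from the true partition. We call their paper CDR; statement numbers and comments refer to its arXiv version.

The proof in CDR is already elementary. It builds an ideal event, depending on an auxiliary $\varepsilon>0$, on which every degree is close to its class mean. On this event, distances within classes and between classes are compared with a threshold, and the intervals exceeding the threshold are counted. The probability of the event is estimated by conditioning on the whole label vector and summing Hoeffding's inequality over classes and nodes. Finally $\varepsilon$ tends to zero. The closest later work known to us, \citet[Appendix~A.2]{BC}, applies the same ideal-event method to a thresholded algorithm in the Latent Block Model.

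We look instead at what a mistake entails. An algorithm that returns the right number of blocks cannot be wrong without both splitting a class and merging two classes, and comparing these two defects takes one line. There is no threshold, no auxiliary parameter and no counting of intervals, and we need not show that the classes occupy disjoint stretches of the list. The only random quantity left is the range of the centered degrees, which a single use of Markov's inequality controls. The binomial law of the degrees and the union bound for empty classes are used as in CDR.

Both devices are classical. LG is single-linkage clustering on the line, and our comparison adapts the exchange argument showing that single linkage maximizes spacing; see \citet[Section~4.7]{KT}. Bounding a maximum by a sum of exponentials is the usual route to maximal inequalities; see \citet[Section~2.5]{BLM}. Here it also saves a factor $2$, which is enough to account for two small differences between the statement and the proof in CDR (see paragraph~\ref{main}).

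Section~\ref{model} sets up the model and states the theorem, and Section~\ref{proof} proves it. Sections~\ref{plugin} and~\ref{selection} are complements that this proof does not use. They recover the estimation and model selection theorems of CDR without its Appendices~A and~C.

\section{The Stochastic Block Model}\label{model}

\subsection{Model}

Write $[n]=\{1,\dots,n\}$, and let $n\geq Q\geq 2$. The labels $Z_1,\dots,Z_n\in[Q]$ are independent, with $P(Z_i=q)=\alpha_q>0$. Given the labels, the edge indicators $X_{ij}=X_{ji}$, $i<j$, are independent Bernoulli variables with parameters $\pi_{Z_iZ_j}$, where $\pi$ is a symmetric matrix. The sets $\mathcal{C}_q=\{i:Z_i=q\}$ are the \emph{classes}. Put
\[
\pib_q=\sum_{r\in[Q]}\alpha_r\pi_{qr},\qquad
\delta=\min_{q\neq r}|\pib_q-\pib_r|,\qquad
\alpha_0=\min_{q\in[Q]}\alpha_q .
\]
As in CDR, the only assumption is
\begin{equation}\label{A}\tag{A}
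\delta>0 .
\end{equation}

\subsection{Degree distribution}

Define the normalized degrees, their centered versions and the \emph{range} of the latter:
\[
T_i=\frac1{n-1}\sum_{j\neq i}X_{ij},\qquad
\xi_i=T_i-\pib_{Z_i},\qquad
R=\max_i\xi_i-\min_i\xi_i .
\]
We recall the lemma of \citet{H} for a Bernoulli variable $Y$ with parameter $p$. The function $\psi(s)=\ln\E e^{s(Y-p)}$ satisfies $\psi(0)=\psi'(0)=0$ and $\psi''(s)=u(1-u)\leq 1/4$, where $u=pe^s/(1-p+pe^s)$. Hence $\psi(s)\leq s^2/8$.

Given $Z_i=q$ alone, the pairs $(Z_j,X_{ij})$, $j\neq i$, are independent, so $T_i$ is an average of $n-1$ independent Bernoulli variables with parameter $\pib_q$. Multiplying their exponential moments and then averaging over $q$ gives
\begin{equation}\label{mgf}
\E e^{\lambda\xi_i}\leq \exp\left(\frac{\lambda^2}{8(n-1)}\right)
\qquad\text{for all }\lambda\in\mathbb{R}.
\end{equation}

\subsection{Largest Gaps Algorithm}

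\begin{itemize}
\item List the nodes so that $T_{(1)}\leq\dots\leq T_{(n)}$.
\item Cut the list at the $Q-1$ largest of the \emph{gaps} $g_k=T_{(k+1)}-T_{(k)}$, $k\in[n-1]$.
\item Return the $Q$ nonempty pieces $\widehat{\mathcal{C}}_1,\dots,\widehat{\mathcal{C}}_Q$, read from left to right. We call them the \emph{blocks}.
\end{itemize}
Ties between degrees or between gaps may be broken in any way.

\subsection{Main result}\label{main}

Let $E_n$ be the event that the unordered families $\{\widehat{\mathcal{C}}_q\}_q$ and $\{\mathcal{C}_q\}_q$ differ, and set
\[
b_n=ne^{-\frac18(n-1)\delta^2}+\sum_{q\in[Q]}(1-\alpha_q)^n .
\]

\begin{theorem}\label{thm}
If \eqref{A} holds, then
\[
P(E_n)\leq b_n\leq 2ne^{-\frac18n\delta^2}+Q(1-\alpha_0)^{n+1}.
\]
\end{theorem}

The outer inequality is Theorem~2.2 of CDR. It holds for each $n$, so $Q$, $\alpha$ and $\pi$ may vary with $n$. The restriction $n\geq Q\geq2$ loses nothing: with one class no mistake is possible, and for $n<Q$ the right-hand side exceeds $1$, because then $n\delta^2\leq1$.

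\paragraph{Remark.} The proof in CDR treats a degree as a sum of $n$ trials rather than $n-1$, and it ends with the exponent $n$ rather than $n+1$ in the second term. With the trials recounted, it gives $2ne^{-(n-1)\delta^2/8}+Q(1-\alpha_0)^n$. The quantity $b_n$ is smaller than both this bound and the stated one.

\section{Consistency proof of the LG algorithm}\label{proof}

\subsection{A consequence of any mistake}

\begin{prop}\label{mistake}
If no class is empty and $E_n$ occurs, then $R\geq\delta/2$.
\end{prop}

\begin{proof}
The classes and the blocks are two different partitions into $Q$ nonempty parts, so neither refines the other. Thus two nodes $i,j$ of the same class are separated by a cut. Likewise some block meets two classes, and so contains two consecutive nodes $k,l$ of different classes. An uncut gap is no longer than a cut one, hence
\[
\delta-R\;\leq\;|T_k-T_l|\;\leq\;|T_i-T_j|\;=\;|\xi_i-\xi_j|\;\leq\;R. \qedhere
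\]
\end{proof}

\subsection{Bound of the probability of a large range}

\begin{prop}\label{range}
For every $t>0$, $P(R\geq t)\leq ne^{-\frac12(n-1)t^2}$.
\end{prop}

\begin{proof}
Let $\lambda=2(n-1)t$. A geometric mean is at most an arithmetic mean, so
\[
e^{\lambda R/2}=\sqrt{e^{\lambda\max_i\xi_i}\,e^{-\lambda\min_i\xi_i}}
\leq\frac12\sum_{i\in[n]}\left(e^{\lambda\xi_i}+e^{-\lambda\xi_i}\right).
\]
By \eqref{mgf}, the right-hand side has mean at most $ne^{(n-1)t^2/2}$. Apply Markov's inequality at the level $e^{\lambda t/2}=e^{(n-1)t^2}$.
\end{proof}

\subsection{Bound of the error probability (proof of Theorem \ref{thm})}

\begin{proof}
Class $q$ is empty with probability $(1-\alpha_q)^n$, so the two propositions, with $t=\delta/2$, give $P(E_n)\leq b_n$.

It remains to compare constants. The $\pib_q$ lie in $[0,1]$, so $(Q-1)\delta\leq1$ and hence $\delta^2/8\leq1/Q$. The largest proportion is at least $1/Q$, so its term in $b_n$ is at most $e^{-n/Q}\leq e^{-n\delta^2/8}$. Therefore
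\[
b_n\leq\left(ne^{1/8}+1\right)e^{-\frac18n\delta^2}+(Q-1)(1-\alpha_0)^n .
\]
Finally $ne^{1/8}+1\leq2n$ since $n\geq2$, and $Q-1\leq Q(1-\alpha_0)$ since $\alpha_0\leq1/Q$.
\end{proof}

\section{Consistency of the plug-in estimators}\label{plugin}

From here on, number the classes so that $\pib_1<\dots<\pib_Q$. Let $\Omega_n$ be the event that no class is empty and $R<\delta/2$. Section~\ref{proof} shows that $P(\Omega_n)\geq1-b_n$ and that LG makes no mistake on $\Omega_n$. On this event $Z_i<Z_j$ implies $T_j-T_i>\delta/2$, so the numberings agree too: $\widehat{\mathcal{C}}_q=\mathcal{C}_q$ for all $q$.

Let $\widehat\alpha_q=|\widehat{\mathcal{C}}_q|/n$. Let $\widehat\pi_{qr}$ be the average of $X_{ij}$ over the unordered pairs of distinct nodes with one node in $\widehat{\mathcal{C}}_q$ and the other in $\widehat{\mathcal{C}}_r$, or $0$ if there is no such pair. The next bound implies Theorem~4.3 of CDR.

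\begin{theorem}
If \eqref{A} holds, then for every $t>0$,
\begin{multline*}
P\left(\|(\widehat\alpha,\widehat\pi)-(\alpha,\pi)\|_\infty>t\right)\\
\leq b_n+2Qe^{-2nt^2}+Qe^{-\frac12\sqrt n}+2Q^2e^{-n^2t^2(\alpha_0^2-n^{-1/4})}.
\end{multline*}
\end{theorem}

\begin{proof}
We use the inequality of \citet{H}: an average of $N$ independent Bernoulli variables exceeds its mean by $x>0$ or more with probability at most $e^{-2Nx^2}$, and the same holds for the lower tail.

At the cost of $b_n$, replace the blocks by the classes. The second term then covers the proportions. Put $s=n^{-1/4}$. We may assume $s<\alpha_0^2\leq1/4$, since otherwise the last term exceeds $1$; in particular $ns=s^{-3}\geq2$. Outside an event of probability at most $Qe^{-\sqrt n/2}$, which depends on the labels only, every class satisfies $|\mathcal{C}_q|\geq n(\alpha_0-s/2)$, and so $|\mathcal{C}_q|-1\geq n(\alpha_0-s)>0$. Given such labels, the edge frequency between classes $q$ and $r$ is an average of at least
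\[
\tfrac12n^2(\alpha_0-s)^2\geq\tfrac12n^2(\alpha_0^2-s)
\]
independent Bernoulli variables with parameter $\pi_{qr}$. This gives the last term.
\end{proof}

\section{Model selection}\label{selection}

In this section the parameters are fixed and satisfy \eqref{A}. The true number of classes is still $Q$, and LG is run with $K\in\{2,\dots,n\}$ blocks. By Proposition~\ref{range}, Hoeffding's inequality and the Borel--Cantelli lemma, almost surely, for all large $n$,
\begin{equation}\label{as}
R\leq\sqrt{\frac{6\ln n}{n-1}}<\frac\delta2
\qquad\text{and}\qquad
\min_q|\mathcal{C}_q|\geq\frac{\alpha_0n}2 .
\end{equation}

\subsection{Study of the gap sequence}

Let $G_1\geq\dots\geq G_{n-1}$ be the gaps $g_k$ in decreasing order. Let $\gamma_1\geq\dots\geq\gamma_{Q-1}$ be the differences $\pib_{q+1}-\pib_q$ in decreasing order, and put $\gamma_q=0$ for $q\geq Q$. Together with \eqref{as}, the following inequality gives Theorems~6.1--6.3 of CDR on the limits of the gaps.

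\begin{prop}\label{gaps}
If no class is empty, then $|G_q-\gamma_q|\leq R$ for all $q\in[n-1]$.
\end{prop}

\begin{proof}
Sorting preserves coordinatewise inequalities and commutes with the addition of a constant. With $\mu_i=\pib_{Z_i}$, we thus have
\[
\mu_{(k)}+\min_i\xi_i\leq T_{(k)}\leq\mu_{(k)}+\max_i\xi_i ,
\]
so $g_k$ is within $R$ of $\mu_{(k+1)}-\mu_{(k)}$. Sorting these two sequences of differences produces $(G_q)$ and $(\gamma_q)$, and preserves the bound for the same reason.
\end{proof}

\subsection{Application to model selection}

Let $M_1\leq\dots\leq M_K$ be the averages of the $T_i$ over the $K$ blocks, and fix $0<\beta<1$. After telescoping the differences $M_{q+1}-M_q$, the criterion of CDR reads
\[
f_K=\Delta_K+\frac1{n^{(1-\beta)/2}\,G_{K-1}},\qquad
\Delta_K=M_K-M_1-\sum_{q=1}^{K-1}G_q ,
\]
with the convention $1/0=+\infty$.

\begin{theorem}
Almost surely, for all large $n$, $Q$ is the unique minimizer of $f_K$ over $2\leq K\leq n$.
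\end{theorem}

\begin{proof}
Let the first and last blocks have sizes $a$ and $a'$. Averaging $T_{(j)}-T_{(i)}=\sum_{i\leq k<j}g_k$ over $i\leq a$ and $j>n-a'$ gives
\[
M_K-M_1=\sum_kw_kg_k,\qquad w_k=\min\left(1,\frac ka,\frac{n-k}{a'}\right).
\]
Since $w_k=1$ at every cut, $\Delta_K=\sum_{k\text{ uncut}}w_kg_k\geq0$. Now assume \eqref{as}, so that $\Omega_n$ holds.
\begin{itemize}
\item If $K=Q$, the gaps inside each block add up to at most $R$, and $G_{Q-1}\geq\delta/2$. Hence $f_Q\leq QR+2\delta^{-1}n^{-(1-\beta)/2}$, which tends to $0$.
\item If $K<Q$, one of the $Q-1$ gaps between classes is uncut. It has length at least $\delta/2$ and a whole class on either side, so its weight is at least $\alpha_0/2$. Hence $f_K\geq\alpha_0\delta/4$.
\item If $K>Q$, Proposition~\ref{gaps} gives $G_{K-1}\leq R$. Hence $f_K\geq1/(n^{(1-\beta)/2}R)$, which does not depend on $K$ and tends to $+\infty$. \qedhere
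\end{itemize}
\end{proof}

\section{Conclusions}

When no class is empty, a mistake of the LG algorithm splits one class and merges two, and this forces $2R\geq\delta$. One exponential moment then gives the error bound of CDR. The edges enter Propositions~\ref{mistake} and~\ref{range} only through \eqref{mgf}. The bound $P(E_n)\leq b_n$ therefore holds for any real node statistics whose deviations from their class means satisfy \eqref{mgf}, whatever the dependence between nodes.

\end{document}
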